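# Critical node/edge detection on trees parameterized by the number of leaves

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the problem of deleting nodes and/or edges of limited total weight from a tree so as to minimize the total cost of the pairs of nodes that remain connected. For trees with $n$ nodes, $\ell$ leaves and 0/1 connection costs, Di Summa and Faruk gave algorithms with running time $n^{\ell+O(1)}$ and asked whether the problem is fixed-parameter tractable in $\ell$. We prove that it is W[1]-hard, even on subdivided stars with unit weights. On the other hand, for arbitrary nonnegative costs and weights and a single weight limit, we find a feasible solution within a factor $1+\varepsilon$ of the optimum in time $(\ell/\varepsilon)^{O(\ell)}$ times a fixed polynomial. With separate limits for nodes and edges, the same holds if one limit may be exceeded by a factor $1+\varepsilon$. For 0/1 costs and a single limit, we also lower the exponent of the exact algorithm to $0.792\,\ell+O(1)$. For 0/1 costs and unit weights, we show that the best possible coefficient of $\ell$ in the exponent equals that of clique detection.

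**Keywords** Critical node detection · Critical edge detection · Parameterized complexity · Approximation scheme · Multicut

**Mathematics Subject Classification** 90C27 · 90C35 · 90C39 · 68Q27

## 1 Introduction

In a critical node or edge detection problem, a limited budget is spent on deleting elements of a graph, with the aim of leaving the graph as disconnected as possible. We measure the outcome by the pairwise connectivity of Arulselvan et al. (2009), in the version where every pair of nodes has a cost that is paid if the two nodes remain connected.

The case of unit costs is well understood. The node version is polynomially solvable on trees (Di Summa et al. 2011) and on graphs of bounded treewidth (Addis et al. 2013), while it is W[1]-hard with the treewidth as parameter (Hermelin et al. 2016). For unit costs and unit weights, Knop et al. (2026) recently obtained a fixed-parameter algorithm for the max-leaf number and a parameterized approximation scheme for the treewidth.

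Much less is known when the costs vary from pair to pair. On trees with 0/1 costs, deciding whether the optimal value of the edge version is zero is the NP-complete multicut problem, so that approximation within any factor is NP-hard. Di Summa and Faruk (2023) showed that 0/1 costs can be handled in polynomial time if the number $\ell$ of leaves is a constant. Their algorithm enumerates about $n^\ell$ sets, and they left open whether the problem is fixed-parameter tractable (FPT) in $\ell$. For the special case in which the cost must be brought to zero, i.e., weighted multicut in trees, Galby et al. (2022) gave an algorithm with running time $2^{O(\ell^2\log \ell)}n^{O(1)}$. In this paper we answer the open question and improve on both algorithms.

### 1.1 The problems under study

Let $G=(V,E)$ be a tree with $n$ nodes. Nodes and edges have weights $w_v$ and $w_e$, and each unordered pair of distinct nodes has a connection cost $c_{uv}$. All data are nonnegative rationals. For $S\subseteq V\cup E$, let $w(S)$ be the weight of $S$, and let $c(G-S)$ be the total cost of the pairs lying in a common component once $S$ is deleted. We use the problem names of Di Summa and Faruk (2023).

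**Problem 1** (CNDP, CEDP, CNEDP-1) Given a limit $W$, minimize $c(G-S)$ subject to $w(S)\le W$. Here $S$ ranges over the subsets of $V$ in CNDP, of $E$ in CEDP, and of $V\cup E$ in CNEDP-1.

**Problem 2** (CNEDP-2) Given limits $W_V$ and $W_E$, minimize $c(G-S)$ over the sets $S\subseteq V\cup E$ with $w(S\cap V)\le W_V$ and $w(S\cap E)\le W_E$.

Di Summa and Faruk found two tractable classes of instances. One consists of trees with few leaves and arbitrary 0/1 costs. The other consists of arbitrary trees with *square* costs, where $c_{uv}=1$ if both nodes belong to a given set $I$, and $c_{uv}=0$ otherwise. (For CNEDP-2 they assume unit weights in both cases.) Our algorithms treat the two classes together.

We call a subtree $H$ of $G$ a *core* if there are $I\subseteq V$ and $\gamma\ge0$ such that

$$c_{uv}=c^H_{uv}+\begin{cases}\gamma&\text{if }u,v\in I,\\0&\text{otherwise,}\end{cases}\tag{1}$$

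where $c^H_{uv}\ge 0$, and $c^H_{uv}=0$ unless both $u$ and $v$ belong to $H$. A core is always assumed to be given together with the decomposition (1). The whole tree is a core for any costs, and a single node is a core for square costs.

Throughout, $\ell\ge2$ is an upper bound on the number of leaves of the core; in particular, one may take the number of leaves of $G$. The optimal value is denoted by OPT. We write "poly" for a polynomial in the encoding length of the instance at hand, with degree independent of $\ell$ and of the accuracy.

### 1.2 Our results

We first show that all four problems are W[1]-hard with respect to the number of leaves, already on subdivided stars with unit weights and 0/1 costs (Proposition 1). The question of Di Summa and Faruk thus has a negative answer, unless FPT = W[1].

Our main result is that an arbitrarily small error in the objective removes $\ell$ from the exponent of $n$. For arbitrary costs and weights, CNDP, CEDP and CNEDP-1 admit a deterministic $(1+\varepsilon)$-approximation algorithm that respects the weight limit exactly and runs in time

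$$(\ell/\varepsilon)^{O(\ell)}\,\mathrm{poly}$$

(Proposition 2). The number of deleted elements is not restricted. For CNEDP-2 the same holds if one of the two limits is relaxed by a factor $1+\varepsilon$. Some relaxation is necessary even on paths unless P = NP, by Proposition 2 of Di Summa and Faruk (2023). Taking $\ell$ constant and $\varepsilon=1/n^2$, one recovers every polynomiality result of that paper.

Two consequences are given in Corollary 1. With integer costs and a single limit, an optimal solution can be found in time $(\ell(\mathrm{OPT}+1))^{O(\ell)}\,\mathrm{poly}$. Moreover, the factor $2^{O(\ell^2\log\ell)}$ of Galby et al. (2022) for weighted multicut in trees drops to $2^{O(\ell\log\ell)}$.

We then turn to exact algorithms. Let $\omega>2$ be any number such that $N\times N$ matrices can be multiplied with $O(N^\omega)$ operations. For small integer costs, arbitrary weights and a single limit, we replace the term $n^\ell$ by $2^{O(\ell)}n^{\omega\ell/3}$. This also applies to CNEDP-2 if the node weights or the edge weights are small integers (Proposition 3). One may take $\omega/3=0.792$ (Coppersmith and Winograd 1990), and the preprint OpenAI (2026) gives any value above $3/4$.

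Finally, for unit weights and 0/1 costs, the best possible coefficient of $\ell$ in the exponent coincides with that of clique detection (Proposition 4). This statement is unconditional. We use neither the Exponential Time Hypothesis nor the $k$-Clique Hypothesis, for which refutations have recently been announced (see the account in arXiv:2612.27091, Sect. 1.3).

Several ingredients come from earlier work. Edge subdivision, boundary sets and the recursion used outside the core are taken from Di Summa and Faruk (2023), who build on Di Summa et al. (2011). The branching in Sect. 3.1 is modelled on the treatment of "arcless" instances by Kim et al. (2022), which is the subroutine used by Galby et al. The grouping argument in Sect. 3.3 follows Nešetřil and Poljak (1985) and Williams (2005). Expanding a square to impose a linear equation, as in Sect. 2, is a standard device; see, e.g., Abboud et al. (2014).

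The step that yields the exponent $O(\ell)$ is Lemma 2. It replaces a bound on a sum of quadratically many monotone terms by a short list of systems with linearly many constraints. Its proof is in the spirit of virtual substitution (Loos and Weispfenning 1993) and vertical decomposition (Chazelle et al. 1991). Feasibility problems with few variables and monotone constraints are studied by Jonsson et al. (2025).

## 2 Hardness with respect to the number of leaves

We reduce from the following problem, which is W[1]-hard with parameter $t$ (Downey and Fellows 1995).

**Problem 3** (CLIQUE) Given a simple graph $\Gamma$ on $\{1,\dots,N\}$ and an integer $t\ge2$, decide whether $\Gamma$ has $t$ pairwise adjacent nodes.

Given such an instance, put

$$\ell=t+1,\qquad T=tN,\qquad M=4\ell T,\qquad L=M+2T.$$

The tree $G$ consists of a center and $\ell$ paths attached to it, called legs. Starting next to the center, leg $i$ consists of a *head* of $L$ nodes, the sequence

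$$s_{i,0},\ B_{i,1},\ s_{i,1},\ B_{i,2},\ \dots,\ B_{i,T},\ s_{i,T},$$

and a *tail* of $L$ nodes. Each $s_{i,y}$ is a single node. Each block $B_{i,y}$ has four nodes: a node $p_{i,y}$, two *middle* nodes, and a node $q_{i,y}$, in this order. Thus $n=O(t^3N)$.

For $1\le i<j\le\ell$ and $x,y\in\{0,\dots,T\}$, let $A_{ij}(x,y)=1$ if $j\le t$ and $xy$ is an edge of $\Gamma$, and let $A_{ij}(x,y)=0$ otherwise. For $x,y\ge1$ define

$$\mu_{ij}(x,y)=2-A_{ij}(x,y)+A_{ij}(x-1,y)+A_{ij}(x,y-1)-A_{ij}(x-1,y-1).$$

These numbers lie in $\{0,\dots,4\}$. Since $A_{ij}$ vanishes when one of its arguments is zero,

$$\sum_{x'=1}^{x}\sum_{y'=1}^{y}\mu_{ij}(x',y')=2xy-A_{ij}(x,y).\tag{2}$$

The following pairs, called *demands*, have cost 1, and all other pairs have cost 0:

- every head node with every tail node of the same leg;
- $p_{i,y}$ with each of the first $M$ head nodes of leg $i$;
- $q_{i,y}$ with each of the first $M+2(T-y)+1$ tail nodes of leg $i$;
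- for $i<j$, exactly $\mu_{ij}(x,y)$ of the four pairs formed by a middle node of $B_{i,x}$ and a middle node of $B_{j,y}$.

For $x\in\{0,\dots,T\}^\ell$, let $S_x=\{s_{1,x_1},\dots,s_{\ell,x_\ell}\}$. The number of demands within leg $i$ that survive the deletion of $S_x$ is

$$Mx_i+\sum_{y=x_i+1}^{T}\bigl(M+2(T-y)+1\bigr)=MT+(T-x_i)^2.$$

Adding the demands between different legs, which are counted by (2), we find

$$c(G-S_x)=\ell MT+(\ell-1)T^2+\Bigl(T-\sum_{i=1}^{\ell}x_i\Bigr)^2-\sum_{i<j}A_{ij}(x_i,x_j).\tag{3}$$

Let $\Theta=\ell MT+(\ell-1)T^2-\binom t2$. We give weight 1 to all nodes and edges and set $W=\ell$. For CNEDP-2 we take any nonnegative integers $W_V,W_E$ with sum $\ell$.

**Proposition 1** *For each of* CNDP, CEDP, CNEDP-1 *and* CNEDP-2, *the above instance has* $\mathrm{OPT}\le\Theta$ *if and only if $\Gamma$ has a clique of size $t$. Hence these problems are* W[1]*-hard with respect to the number of leaves, even on subdivided stars with unit weights and 0/1 connection costs.*

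**Proof** The last sum in (3) is at most $\binom t2$, with equality exactly when $x_1,\dots,x_t$ form a clique. Given a clique, choose $x_\ell=T-(x_1+\dots+x_t)$, which lies in $\{0,\dots,T\}$. Then $c(G-S_x)=\Theta$. The nodes of $S_x$ belong to no demand, so any of them can be replaced by an incident edge without changing the cost. This gives a feasible solution of cost $\Theta$ for each problem.

Conversely, let $S\subseteq V\cup E$ satisfy $|S|\le\ell$ and $c(G-S)\le\Theta$. Replacing an edge by one of its endpoints does not increase the cost, so we assume $S\subseteq V$. Since $\Theta<5\ell^2T^2<L^2$, the head–tail demands force $S$ to meet every leg. Therefore $S$ consists of exactly one node in each leg. If the node in leg $i$ is not of the form $s_{i,y}$, we move it as follows.

- A head node is moved to $s_{i,0}$, and $q_{i,y}$ is moved to $s_{i,y}$. The nodes that join the component of the center have demands only with nodes beyond the new position, so no demand becomes connected.
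- A tail node is moved to $s_{i,T}$, and $p_{i,y}$ is moved to $s_{i,y-1}$. The nodes that join the outer part of the leg have demands only with nodes before the new position, so again no demand becomes connected.
- A middle node of $B_{i,y}$ is moved to $s_{i,y}$. Every newly connected demand contains a middle node of $B_{i,y}$, and there are at most $4(\ell-1)T<M$ such demands. At the same time, more than $M$ demands containing $q_{i,y}$ become disconnected.

Treating the legs one at a time, we reach a set $S_x$ with $c(G-S_x)\le\Theta$. By (3), $x_1,\dots,x_t$ form a clique. The instance can be built in time $O(t^6N^2)$ and has $t+1$ leaves, which proves the last claim. □

## 3 Solving a selection problem

The difficult step in our algorithms is to choose the boundary of a single component simultaneously along several branches of the tree. This section treats that step in isolation.

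**Problem 4** (SELECTION) We are given nonempty finite lists $X_1,\dots,X_s$ of *options*. Each option $y\in X_i$ has a weight $w(y)\ge0$, a vector $\phi(y)\in\mathbb Z_+^3$, and a position $\pi(y)\in\{1,\dots,n_i\}$, where $n_i\le n$. For $i<j$, we are given the table of a function $F_{ij}:\{1,\dots,n_i\}\times\{1,\dots,n_j\}\to\mathbb Z_+$ that is nondecreasing in both arguments. For a *selection* $x\in X_1\times\dots\times X_s$, put

$$w(x)=\sum_i w(x_i),\qquad \Phi(x)=\sum_i\phi(x_i)+\Bigl(\sum_{i<j}F_{ij}\bigl(\pi(x_i),\pi(x_j)\bigr),\,0,\,0\Bigr).$$

Given a target $z\in\{0,\dots,U\}^3$, minimize $w(x)$ subject to $\Phi(x)\le z$.

An *$\eta$-solution* is a selection $x$ with $\Phi(x)\le(1+\eta)z$ whose weight does not exceed this minimum. If no selection satisfies $\Phi(x)\le z$, an algorithm may return any selection, or none.

We sort each list by position and identify $X_i$ with $\{1,\dots,|X_i|\}$. A function $f(x_i,x_j)$ of two distinct variables is *bimonotone* if each argument can be given a sign as follows. The sign $+$ means that $f$ is nondecreasing in that argument for all values of the other, and the sign $-$ means that it is nonincreasing for all values of the other. If both signs fit, we fix one.

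A *link* is a constraint $f(x_i,x_j)\le0$ with $f$ bimonotone. A *system* consists of a set of links and of constraints $x_i\in Y_i$, where the *domains* $Y_i\subseteq X_i$ are arbitrary. All functions are given by their tables.

### 3.1 Systems with few links

**Lemma 1** *Given a system with $s$ variables and $q$ links, one can find a solution of minimum weight, or determine that there is none, in time $s^q\,\mathrm{poly}$.*

**Proof** We may assume that no domain is empty. Call a link *mixed* if its two signs differ. Reversing the order of a domain changes all signs at the corresponding variable. View the links as the edges of a multigraph on the variables, take a maximal spanning forest, and reverse some domains so that all links of the forest are mixed.

Suppose first that all links are now mixed. Consider one with sign $+$ at $x_i$ and sign $-$ at $x_j$. For $a\in Y_i$, let $b(a)$ be the smallest element of $Y_j$ such that $(a,b(a))$ satisfies the link. The link is equivalent to the implications

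$$x_i\ge a\ \Longrightarrow\ x_j\ge b(a)\qquad(a\in Y_i),$$

where the conclusion is read as false if $b(a)$ does not exist. Introduce a 0/1 variable for each statement "$x_i\ge a$". Consistency of these variables and all the links are then expressed by implications between two variables and by fixed values. The weight is a linear function of the new variables. This is a minimum weight closure problem, which reduces to a minimum cut computation (Picard 1976).

Otherwise, some link with equal signs closes a cycle with the forest. Renumber the variables so that the cycle is $x_1,\dots,x_r$, where $2\le r\le s$. It consists of mixed links $e_i$ on $x_i,x_{i+1}$ for $i<r$, and a link $e_r$ on $x_r,x_1$. After reversing all domains if necessary, both signs of $e_r$ are $+$.

We construct a linear order $\prec$ on the disjoint union of $Y_1,\dots,Y_r$ that extends the order of each domain and has the following property: for $i<r$, the link $e_i$ is equivalent either to $x_i\prec x_{i+1}$ or to $x_{i+1}\prec x_i$. Suppose that $Y_1,\dots,Y_i$ have been ordered. For $y\in Y_{i+1}$, define $J(y)\subseteq Y_i$ as follows:

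- if $e_i$ has sign $+$ at $x_i$, then $J(y)$ is the set of all $a$ such that $(a,y)$ satisfies $e_i$;
- otherwise, $J(y)$ is the set of all $a$ such that $(a,y)$ violates $e_i$.

Since $e_i$ is mixed, $J(y)$ is an initial segment of $Y_i$ that grows with $y$. Insert $y$ just after the last element of $J(y)$, or at the very beginning if $J(y)$ is empty. Elements inserted at the same place keep their own order. For $a\in Y_i$ we now have $a\prec y$ exactly when $a\in J(y)$, as required.

Let $\Lambda$ be the longest initial segment of $\prec$ such that $e_r$ holds on all of $(Y_r\cap\Lambda)\times(Y_1\cap\Lambda)$. Call the elements of $\Lambda$ *low* and the others *high*. If high elements exist, the first of them lies in one of $Y_1,Y_r$ and violates $e_r$ together with a low element of the other domain. As both signs of $e_r$ are $+$, every pair of high elements in $Y_r\times Y_1$ violates $e_r$ as well.

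Consequently, in a solution, either $x_1$ and $x_r$ are both low, or exactly one of them is. Every solution therefore falls into one of the following $r$ cases:

- $x_1$ and $x_r$ are both low;
- for a given $i<r$, one of $x_i,x_{i+1}$ is low and the other is high, the low one being the one that $e_i$ requires to come first.

In each case we restrict the two domains accordingly. The link $e_r$, respectively $e_i$, then holds automatically and can be dropped. We obtain $r\le s$ systems with $q-1$ links each, and the union of their solution sets is the original solution set. Recursion gives the stated bound. □

### 3.2 Replacing a sum by few links

Consider a function

$$\Psi(x)=\sum_{i=1}^s u_i(x_i)+\sum_{f\in\mathcal F}f(x),\tag{4}$$

where the $u_i$ are arbitrary, $\mathcal F$ is a list of at most $m$ bimonotone functions, and all terms take values in $\mathbb Z_+$. One could impose $\Psi(x)\le K$ by guessing the value of every term. This would put $m$ in the exponent, both in the number of guesses and in Lemma 1, and in our application $m$ is quadratic in $s$. The next lemma shows that three guesses and two links per variable suffice.

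**Lemma 2** *Let $\Psi$ be as in (4), let $K\in\mathbb Z_+$, and put $R=(m+1)^2(K+1)^3$. In time $R^s\,\mathrm{poly}$ one can list at most $R^s$ systems, each with at most $2(s-1)$ links, such that the union of their solution sets is $\{x:\Psi(x)\le K\}$.*

**Proof** We use induction on $s$. If $s=1$, it suffices to restrict the domain.

Let $s\ge2$. Call a term $f(x_s,x_j)$ of $\mathcal F$ *rising* or *falling* according to whether its sign at $x_s$ is $+$ or $-$. For $k\in\{0,\dots,K\}$, define

$$\begin{aligned}\beta_{f,k}(x_j)&=\max\bigl(\{1\}\cup\{y\in X_s:f(y,x_j)\le k\}\bigr)&&\text{if $f$ is rising,}\\ \alpha_{f,k}(x_j)&=\min\bigl(\{|X_s|\}\cup\{y\in X_s:f(y,x_j)\le k\}\bigr)&&\text{if $f$ is falling.}\end{aligned}$$

The set $\{y:f(y,x_j)\le k\}$ either always shrinks or always grows as $x_j$ increases. Hence these are monotone functions of $x_j$. The *upper bounds* are the functions $\beta_{f,k}$ and the constant $|X_s|$. The *lower bounds* are the functions $\alpha_{f,k}$ and the constant 1.

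Write $x'=(x_1,\dots,x_{s-1})$. For a lower bound $\alpha$ and an upper bound $\beta$, let $\Psi_{\alpha,\beta}(x')$ be obtained from $\Psi$ by dropping $u_s$, substituting $\beta(x')$ for $x_s$ in all rising terms, and substituting $\alpha(x')$ for $x_s$ in all falling terms. A modified term is either a bimonotone function of two distinct variables or a function of one variable. In the latter case we add it to the corresponding $u_i$. Thus $\Psi_{\alpha,\beta}$ has the form (4), with $s-1$ variables and at most $m$ bimonotone terms.

We claim that $\Psi(x)\le K$ if and only if there are $\alpha$, $\beta$ and $k\in\{0,\dots,K\}$ such that

$$\alpha(x')\le x_s\le\beta(x'),\qquad u_s(x_s)\le k,\qquad \Psi_{\alpha,\beta}(x')\le K-k.\tag{5}$$

If (5) holds, no substitution decreases the value of a term. Hence $\Psi(x)\le u_s(x_s)+\Psi_{\alpha,\beta}(x')\le K$.

Conversely, suppose $\Psi(x)\le K$. Put $k=u_s(x_s)$ and $k_f=f(x)$ for $f\in\mathcal F$; these numbers lie in $\{0,\dots,K\}$. Among the constant $|X_s|$ and the functions $\beta_{f,k_f}$ with $f$ rising, let $\beta$ be one with the smallest value at $x'$. All these values are at least $x_s$, so $x_s\le\beta(x')$. Furthermore, every rising term $f(x_s,x_j)$ satisfies

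$$f(\beta(x'),x_j)\le f\bigl(\beta_{f,k_f}(x_j),x_j\bigr)\le k_f.$$

Symmetrically, among the constant 1 and the functions $\alpha_{f,k_f}$ with $f$ falling, let $\alpha$ be one with the largest value at $x'$. Then $\alpha(x')\le x_s$, and no falling term increases under the substitution. It follows that $\Psi_{\alpha,\beta}(x')\le\Psi(x)-k\le K-k$, which proves the claim.

There are at most $(m(K+1)+1)^2(K+1)\le R$ triples $(\alpha,\beta,k)$. For each of them, the first condition in (5) consists of at most two links, since the constant bounds are vacuous. The second condition restricts the domain of $x_s$. The third is handled by induction. □

### 3.3 Approximate and exact selection

**Lemma 3** *For $0<\eta\le1$, an $\eta$-solution of* SELECTION *can be found in time $(2s/\eta)^{O(s)}\,\mathrm{poly}$.*

**Proof** Each coordinate $\Phi_h$ of $\Phi$ has the form (4), with at most $s+\binom s2\le s^2$ terms in total. If $z_h=0$, put $\Psi_h=\Phi_h$ and $K_h=0$. Otherwise, put $\delta=\eta z_h/s^2$ and $K_h=\lfloor s^2/\eta\rfloor$, and obtain $\Psi_h$ from $\Phi_h$ by replacing each term $f$ with $\lfloor f/\delta\rfloor$. This preserves bimonotonicity, and $\delta\Psi_h\le\Phi_h\le\delta(\Psi_h+s^2)$. In both cases,

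$$\Phi_h(x)\le z_h\ \Longrightarrow\ \Psi_h(x)\le K_h\ \Longrightarrow\ \Phi_h(x)\le(1+\eta)z_h.$$

It is therefore enough to minimize $w(x)$ subject to $\Psi_h(x)\le K_h$ for $h=1,2,3$. Apply Lemma 2 to each of these inequalities, and intersect three systems, one from each list, in all possible ways. This gives $(2s/\eta)^{O(s)}$ systems with at most $6s$ links each. We solve them by Lemma 1 and return the lightest solution found. □

**Lemma 4** *Let $g\ge3$ be fixed and put $N=n^{\lceil s/g\rceil}$. In time $(U+1)^{O(g^2)}N^2\,\mathrm{poly}$,* SELECTION *reduces to $(U+1)^{O(g^2)}$ instances of the following problem: find a clique of size $g$ and minimum node weight in a $g$-partite graph with at most $N$ nodes per part. Every node weight is a sum of at most $s$ option weights.*

**Proof** Divide the lists into $g$ possibly empty groups of size at most $\lceil s/g\rceil$. A *pattern* of a group assigns a position to each of its lists, so a group has at most $N$ patterns.

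Fix a pattern and a vector $y\in\{0,\dots,U\}^3$. Consider the choices of options at the prescribed positions for which the vectors $\phi$, together with the terms $F_{ij}$ internal to the group, add up to $y$. The pattern determines these terms $F_{ij}$. A lightest such choice, if any exists, is thus found by the usual knapsack recursion over the lists of the group.

Now enumerate all vectors $y_1,\dots,y_g\in\mathbb Z_+^3$ and all numbers $k_{ab}\in\mathbb Z_+$, for $1\le a<b\le g$, such that

$$\sum_a y_a+\Bigl(\sum_{a<b}k_{ab},0,0\Bigr)\le z.$$

For each enumeration we build a graph. Part $a$ consists of the patterns of group $a$ for which $y_a$ is attainable, with the minimum weights just computed. Two patterns in parts $a<b$ are adjacent if the terms $F_{ij}$ between the two groups add up to $k_{ab}$.

A clique of size $g$ gives a selection of the same weight with $\Phi(x)\le z$. Conversely, every such selection gives a clique of no greater weight in one of the graphs. □

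## 4 Algorithms for cores with few leaves

### 4.1 The dynamic program

All four problems are special cases of the following one.

**Problem 5** Given a tree with costs as in (1), two weights $w_v,d_v\ge0$ for each node, and limits $W,D\ge0$, minimize $c(G-S)$ over the sets $S\subseteq V$ with $w(S)\le W$ and $d(S)\le D$.

To see this, subdivide every edge and let the new node represent that edge, as in Lemma 1 of Di Summa and Faruk (2023). The new nodes are outside $I$ and have zero connection costs. The subdivided core is a core with the same number of leaves, and the number of nodes at most doubles. For the problems with one limit, take $d=0$ and $D=0$, and give weight $W+1$ to the elements that may not be deleted. For CNEDP-2, let one of $w,d$ record the node weights and the other the edge weights.

In this subsection $\gamma$, $c^H$ and $d$ are integral, while $w$ is arbitrary. We put $U=n+c(G)+d(V)$, where $c(G)$ is the sum of all connection costs. The word "weight" refers to $w$.

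Root $G$ at a node $r$ of $H$, and let $G_a$ be the subtree formed by $a$ and its descendants. Let $T_v$ be the subtree formed by $v$ and the trees $G_u$, where $u$ ranges over the children of $v$ outside $H$. Note that $T_v=G_v$ if $v$ is not in $H$. Also, $c^H$ vanishes inside each $T_v$, because $T_v$ contains at most one node of $H$. An *end* is a node of $H$ with no child in $H$. For $a\in V(H)$, let $\lambda_a\le\ell$ be the number of ends in $G_a$.

We work with families of node sets in which each member carries a label in $\{0,\dots,U\}^3$. We use three operations, each computable in time polynomial in $U$ and the input size.

- *Pruning* keeps one lightest member for each label.
- For families on disjoint ground sets, $\mathcal F\oplus\mathcal F'$ is obtained by forming all unions of a member of $\mathcal F$ and a member of $\mathcal F'$, adding their labels, and pruning.
- $\overline{\mathcal F}$ is obtained by replacing each label $(k,h,m)$ with $(k+\gamma\binom m2,h,0)$ and pruning.

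For any choice of one member from each summand, an iterated sum contains a member with the same total label and no greater weight. An empty sum consists of the empty set with label zero.

**Outside the core.** The label of $S\subseteq V(T_v)$ is $(k,d(S),m)$. Here $m$ is the number of nodes of $I$ in the component of $v$ in $T_v-S$, and $k$ is the cost of all other components. If $v\in S$, then $m=0$ and $k=c(T_v-S)$. From the leaves upwards, we compute

$$\mathcal P_v^+=\{\emptyset\}\oplus\bigoplus_u(\mathcal P_u^+\cup\mathcal P_u^-),\qquad \mathcal P_v^-=\{\{v\}\}\oplus\bigoplus_u\overline{\mathcal P_u^+\cup\mathcal P_u^-},\tag{6}$$

where $u$ ranges over the children of $v$ outside $H$. In the first formula, $\emptyset$ has label $(0,0,1)$ if $v\in I$, and $(0,0,0)$ otherwise. In the second, $\{v\}$ has label $(0,d_v,0)$.

If $v$ is kept, the components containing its children merge and their counts $m$ add up. If $v$ is deleted, each of these components is final and costs $\gamma\binom m2$. By induction, $\mathcal P_v^+$ contains, for every attainable label, a lightest set avoiding $v$. The same holds for $\mathcal P_v^-$ and the sets containing $v$.

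**Inside the core.** For $a\in V(H)$, again from the bottom up, we compute two families $\mathcal R_a$ and $\mathcal A_a$ of subsets of $V(G_a)$. A member $S$ has label $(c(G_a-S),d(S),0)$. The first family deals with the case in which $a$ is deleted:

$$\mathcal R_a=\mathcal P_a^-\oplus\bigoplus_b\mathcal A_b,\tag{7}$$

where $b$ ranges over the children of $a$ in $H$.

To deal with the case in which $a$ is kept, group the proper descendants $b$ of $a$ in $H$ according to the set of ends contained in $G_b$. We call the resulting classes *segments*. A segment is a downward path, and each of its nodes except the last has exactly one child in $H$. The sets of ends of the segments are nonempty and form a laminar family, so there are fewer than $2\ell$ segments.

Consider any collection $P_1,\dots,P_{s-1}$ of segments with pairwise disjoint sets of ends, where $1\le s\le\ell+1$. For $i<s$ and $1\le p\le|P_i|$, let $b_i(p)$ be the $p$th node of $P_i$ from the top, and let $Q_i(p)$ be the set of the $p-1$ nodes of $P_i$ above it. Let $Q_s(1)$ be the set of nodes of $H$ in $G_a$ that lie neither in nor below any $P_i$.

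Write $c^H(Q)$ for the sum of $c^H$ over the pairs inside $Q$, and $c^H(Q,Q')$ for the sum over the pairs between disjoint sets $Q$ and $Q'$. We define an instance of SELECTION as follows.

- For $i<s$, the options of $X_i$ at position $p$ are the members of $\mathcal R_{b_i(p)}\oplus\bigoplus_{v\in Q_i(p)}\mathcal P_v^+$.
- The options of $X_s$ are the members of $\bigoplus_{v\in Q_s(1)}\mathcal P_v^+$, all at position 1.
- An option of $X_i$ at position $p$ has its weight as a node set. Its vector $\phi$ is its label plus $(c^H(Q_i(p)),0,0)$.
- $F_{ij}(p,p')=c^H(Q_i(p),Q_j(p'))$. This is nondecreasing in both arguments, because $c^H\ge0$.

To interpret this instance, fix positions $p_1,\dots,p_s$, and put $b_i=b_i(p_i)$ for $i<s$ and $Q=\bigcup_{i\le s}Q_i(p_i)$. The trees $G_{b_i}$ and the trees $T_v$ with $v\in Q$ partition $V(G_a)$. Let $S\subseteq V(G_a)$ contain all the $b_i$ and avoid $Q$, and let $(k_v,h_v,m_v)$ be the label of $S\cap V(T_v)$. The component of $a$ in $G_a-S$ meets $H$ exactly in $Q$. Hence

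$$c(G_a-S)=c^H(Q)+\gamma\binom{\sum_{v\in Q}m_v}{2}+\sum_{v\in Q}k_v+\sum_{i<s}c(G_{b_i}-S).\tag{8}$$

In particular, if $S(x)$ is the union of the options of a selection $x$, then

$$w(S(x))=w(x),\qquad d(S(x))=\Phi_2(x),\qquad c(G_a-S(x))=\Phi_1(x)+\gamma\binom{\Phi_3(x)}2.\tag{9}$$

Fix $\eta\in[0,1/2]$. For every collection of segments as above and every target $z\in\{0,\dots,U\}^3$, we compute an $\eta$-solution $x$. When $s\le2$ we solve the instance exactly, by enumeration. The family $\mathcal A_a$ is obtained by adding all the resulting sets $S(x)$ to $\mathcal R_a$ and pruning.

Altogether, at most $n4^\ell(U+1)^3$ instances of SELECTION arise. Each can be built in time polynomial in $U$ and the input size. The next lemma shows that the accumulated error depends on the number of ends, and not on the depth of the tree.

**Lemma 5** *Let $a\in V(H)$ and $\rho_a=(1+\eta)^{3(\lambda_a-1)}$. For every $S\subseteq V(G_a)$ there is $S'\in\mathcal A_a$ such that*

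$$w(S')\le w(S),\qquad d(S')\le\rho_a\,d(S),\qquad c(G_a-S')\le\rho_a\,c(G_a-S).\tag{10}$$

*If $a\in S$, then $\mathcal R_a$ also contains such a set.*

**Proof** We use induction from the ends towards the root. Note that $\rho_b\le\rho_a$ for every descendant $b$ of $a$ in $H$, and that pruning preserves the existence of a set satisfying (10).

If $a\in S$, the three quantities in (10) are additive over $T_a$ and the trees $G_b$ occurring in (7). The claim follows from the property of $\mathcal P_a^-$ and the induction hypothesis.

Now let $a\notin S$. Let $b_1,\dots,b_{s-1}$ be the nodes of $S\cap V(H)$ that have no proper ancestor in $S$. None of them is an ancestor of another, so they lie in segments with pairwise disjoint sets of ends. Consider the corresponding instance of SELECTION and the set $Q$ defined by their positions.

For each $v\in Q$, replace $S\cap V(T_v)$ by the member of $\mathcal P_v^+$ with the same label. For each $i<s$, replace $S\cap V(G_{b_i})$ by a member of $\mathcal R_{b_i}$ given by the induction hypothesis. By (8), (9) and the property of iterated sums, there is a selection $y$ such that $S(y)$ satisfies (10) with

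$$\rho=\max\{1,\rho_{b_1},\dots,\rho_{b_{s-1}}\}$$

in place of $\rho_a$. Let $x$ be the selection computed for the target $z=\Phi(y)$. Then $w(x)\le w(y)$.

If $s\le2$, then $\Phi(x)\le\Phi(y)$, and $S(x)$ satisfies (10) by (9).

If $s\ge3$, then $\lambda_{b_i}\le\lambda_a-1$ for every $i$, and so $(1+\eta)^3\rho\le\rho_a$. We have $\Phi(x)\le(1+\eta)\Phi(y)$. Put $m=\Phi_3(y)$ and $m'=\Phi_3(x)$. If $m\le1$, then $m'\le m$ by integrality. If $m\ge2$, then

$$m'-1\le m-1+\eta m\le(1+2\eta)(m-1).$$

In both cases $\binom{m'}2\le(1+\eta)^3\binom m2$. By (9), passing from $S(y)$ to $S(x)$ multiplies the cost and the value of $d$ by at most $(1+\eta)^3$. Hence $S(x)$ satisfies (10). □

### 4.2 An approximation scheme for arbitrary costs and weights

We now allow rational data in Problem 5. Let $0<\varepsilon\le1$; after decreasing $\varepsilon$ by at most half, we may assume that $1/\varepsilon$ is an integer. Let $S^*$ be an optimal solution. We round the data in the manner of Ibarra and Kim (1975).

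Let $f(S)$ stand for either $c(G-S)$ or $d(S)$. It is a sum of at most $n^2$ *coefficients*, counted with repetition. These are the numbers $\gamma$ and $c^H_{uv}$ in the first case, and the numbers $d_v$ in the second. Suppose that numbers $C$ and $Z$ satisfy

$$0\le C\le Z\le n^2C,\qquad f(S^*)\le Z.\tag{11}$$

If $C=0$, replace every positive coefficient by 1. Otherwise, put $\delta=\varepsilon C/(3n^2)$ and replace every coefficient $y$ by $\lceil\min\{y,3n^2C\}/\delta\rceil$. Let $\hat f$ be the resulting function. We claim that

$$\hat f(S)\le(1+\varepsilon/3)\hat f(S^*)\quad\Longrightarrow\quad f(S)\le(1+\varepsilon)Z.\tag{12}$$

If $C=0$, then $\hat f(S^*)=0$ and the claim is clear. If $C>0$, the hypothesis gives

$$\delta\hat f(S)\le(1+\varepsilon/3)(Z+n^2\delta)\le(1+\varepsilon/3)^2Z\le(1+\varepsilon)Z<3n^2C.$$

Thus no coefficient occurring in $f(S)$ was truncated, and $f(S)\le\delta\hat f(S)\le(1+\varepsilon)Z$.

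For $d$, condition (11) holds with $C=Z=D$. For the cost, it holds with $Z=\mathrm{OPT}$ and with $C$ equal to the largest coefficient occurring in $c(G-S^*)$, or zero if there is none. The rounding depends only on $C$, for which we try all $O(n^2)$ possible values.

For each value we run the dynamic program on the rounded instance, leaving $w$ unchanged, with $\eta=\varepsilon/(12\ell)$ and Lemma 3 as subroutine. Among all members $S$ of the resulting families $\mathcal A_r$ with $w(S)\le W$ and $d(S)\le(1+\varepsilon)D$, we return one of least cost. This last step uses the original data. We arrive at our main result.

**Proposition 2** *Consider a tree with arbitrary nonnegative rational weights and connection costs, given with a core that has at most $\ell$ leaves (for example, a tree with at most $\ell$ leaves). For $0<\varepsilon\le1$, a deterministic algorithm finds in time $(\ell/\varepsilon)^{O(\ell)}\,\mathrm{poly}$ a set $S$ with $c(G-S)\le(1+\varepsilon)\mathrm{OPT}$ such that:*

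*(i) for* CNDP, CEDP *and* CNEDP-1, *the set $S$ is feasible;*

*(ii) for* CNEDP-2, *the set $S$ satisfies a prescribed one of the two limits and exceeds the other by a factor of at most $1+\varepsilon$.*

**Proof** Zero coefficients remain zero under rounding, so $H$ is still a core. We have

$$\rho_r\le(1+\eta)^{3\ell}\le e^{\varepsilon/4}\le1+\varepsilon/3.$$

Apply Lemma 5 to $S^*$ in the run with the correct value of $C$. By (12), the family $\mathcal A_r$ contains a set $S$ with $w(S)\le W$, $d(S)\le(1+\varepsilon)D$ and $c(G-S)\le(1+\varepsilon)\mathrm{OPT}$. This proves correctness.

In the rounded instances $U=O(n^6/\varepsilon)$. Hence there are $4^\ell(n/\varepsilon)^{O(1)}$ instances of SELECTION. By Lemma 3, each takes time $(\ell/\varepsilon)^{O(\ell)}\,\mathrm{poly}$. □

Unless FPT = W[1], the running time cannot be of the form $h(\ell)\,\varepsilon^{-O(1)}\,\mathrm{poly}$ with $h$ computable. Indeed, the choice $\varepsilon=1/n^2$ would then solve the instances of Proposition 1 exactly.

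**Corollary 1** *(i) With integer connection costs, arbitrary weights and a core with at most $\ell$ leaves,* CNDP, CEDP *and* CNEDP-1 *can be solved exactly in time $(\ell(\mathrm{OPT}+1))^{O(\ell)}\,\mathrm{poly}$.*

*(ii) In a tree with at most $\ell$ leaves, a minimum weight set of nodes (or of edges) that meets the paths between given pairs of nodes can be found in time $2^{O(\ell\log\ell)}\,\mathrm{poly}$.*

**Proof** For (i), run the algorithm with $\varepsilon=1,\frac12,\frac14,\dots$, and stop when the returned cost $k$ satisfies $\varepsilon k<1$. Then $k\le\mathrm{OPT}+\varepsilon k<\mathrm{OPT}+1$, so $k=\mathrm{OPT}$. Since $k\le2\,\mathrm{OPT}$ in every run, the last run has $1/\varepsilon=O(\mathrm{OPT}+1)$.

For (ii), give cost 1 to the given pairs and cost 0 to all others. With $\varepsilon=1$, the algorithm returns a set of cost zero exactly when such a set of weight at most $W$ exists. Scale the weights to integers and use binary search on $W$. □

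### 4.3 Exact algorithms

For $\eta=0$, Lemma 5 shows that $\mathcal A_r$ contains an optimal solution of Problem 5. We combine this with Lemma 4 and the following theorem of Czumaj and Lingas (2009): for $\omega>2$ as in Sect. 1.2, a triangle of maximum weight in an $N$-node graph with real node weights can be found with $O(N^\omega)$ operations. Changing signs gives a triangle of minimum weight.

**Proposition 3** *Suppose that the core has at most $\ell$ leaves and that $\gamma$ and the $c^H_{uv}$ are integers written in unary (for example, the tree has at most $\ell$ leaves and the costs are 0/1). Then* CNDP, CEDP *and* CNEDP-1 *with arbitrary weights can be solved in time $2^{O(\ell)}n^{\omega\ell/3}\,\mathrm{poly}$. The same holds for* CNEDP-2 *if the node weights or the edge weights are integers written in unary.*

**Proof** In the case of CNEDP-2, let $d$ record the weights written in unary. Then $U$ is polynomial in the input size for all four problems. We solve each instance of SELECTION by Lemma 4 with $g=3$ and the algorithm of Czumaj and Lingas. Taking the subdivision into account, each graph has at most $3(2n)^{\lceil(\ell+1)/3\rceil}$ nodes. There are $4^\ell\,\mathrm{poly}$ graphs in total, and the bound follows. □

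To determine how far the exponent can be reduced, fix one of the four problems. Let $\sigma_\ell$ be the infimum of the numbers $e\ge0$ such that this problem can be solved in time $O(n^e)$ on trees with at most $\ell$ leaves, unit weights and 0/1 costs. Let $\kappa_t$ be the infimum of the numbers $e\ge0$ such that CLIQUE with fixed $t$ can be decided in time $O(N^e)$. Both definitions refer to deterministic algorithms.

**Proposition 4** *The limits $\lim_{\ell\to\infty}\sigma_\ell/\ell$ and $\lim_{t\to\infty}\kappa_t/t$ exist and are equal.*

**Proof** For fixed $t$, the reduction of Sect. 2 takes time $O(N^2)$ and produces a tree with $O(N)$ nodes. Hence

$$\kappa_t\le\max\{2,\sigma_{t+1}\}.\tag{13}$$

For the other direction, fix $g\ge3$ and $e>\kappa_g$. With unit weights, we may assume that the limits are integers not exceeding $2n$. Run the dynamic program with $\eta=0$ and Lemma 4 as subroutine. The node weights in the resulting graphs are polynomially bounded integers. By enumerating the weight of the chosen node in each part, we reduce every weighted instance to $n^{O(g)}$ unweighted ones.

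In an unweighted graph with $N$ nodes, a clique of size $g$ can be found in time $O(N^{e+3})$: examine the nodes in turn, and delete a node whenever such a clique remains without it. It follows that

$$\sigma_\ell\le(\kappa_g+3)\lceil(\ell+1)/g\rceil+O(g^2),$$

where the implied constant is absolute. Thus $\limsup_\ell\sigma_\ell/\ell\le(\kappa_g+3)/g$ for every $g\ge3$. Together with (13), this gives

$$\limsup_{\ell\to\infty}\frac{\sigma_\ell}{\ell}\le\liminf_{t\to\infty}\frac{\kappa_t}{t}\le\liminf_{\ell\to\infty}\frac{\sigma_\ell}{\ell}.$$

So $\sigma_\ell/\ell$ converges to $\liminf_t\kappa_t/t$. By (13), $\limsup_t\kappa_t/t$ does not exceed this value either. □

## 5 Concluding remarks

Three questions remain open. The first is whether, for fixed $\varepsilon$, the factor $2^{O(\ell\log\ell)}$ in Proposition 2 can be reduced to $2^{O(\ell)}$. In our proof, both Lemma 1 and Lemma 2 contribute to the logarithm.

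The second concerns CNEDP-2 with unit weights. The hardness result that forces us to relax one limit uses large weights, so an approximation scheme parameterized by $\ell$ and $\varepsilon$ that respects both limits might exist in this case.

Finally, one may ask for an analogue of Proposition 2 for subdivisions of an arbitrary graph with few edges. In the presence of cycles, the first and the last deletion on a subdivided edge interact through the weight spent between them. Lemma 1 handles only weights that are sums of functions of one variable, so it does not cover this situation.

## References

Abboud A, Lewi K, Williams R (2014) Losing weight by gaining edges. In: Proceedings of ESA 2014, Lecture Notes in Computer Science, vol. 8737, pp. 1–12. Springer

Addis B, Di Summa M, Grosso A (2013) Identifying critical nodes in undirected graphs: Complexity results and polynomial algorithms for the case of bounded treewidth. Discrete Appl Math 161:2349–2360

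Arulselvan A, Commander C, Elefteriadou L, Pardalos P (2009) Detecting critical nodes in sparse graphs. Comput Oper Res 36(7):2193–2200

Chazelle B, Edelsbrunner H, Guibas L, Sharir M (1991) A singly exponential stratification scheme for real semi-algebraic varieties and its applications. Theor Comput Sci 84:77–105

Coppersmith D, Winograd S (1990) Matrix multiplication via arithmetic progressions. J Symb Comput 9:251–280

Czumaj A, Lingas A (2009) Finding a heaviest vertex-weighted triangle is not harder than matrix multiplication. SIAM J Comput 39(2):431–444

Di Summa M, Faruk SMO (2023) Critical node/edge detection problems on trees. 4OR 21:439–455

Di Summa M, Grosso A, Locatelli M (2011) Complexity of the critical node problem over trees. Comput Oper Res 38(12):1766–1774

Downey R, Fellows M (1995) Fixed-parameter tractability and completeness II: On completeness for W[1]. Theor Comput Sci 141:109–131

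Galby E, Marx D, Schepper P, Sharma R, Tale P (2022) Parameterized complexity of weighted multicut in trees. arXiv:2205.10105

Hermelin D, Kaspi M, Komusiewicz C, Navon B (2016) Parameterized complexity of critical node cuts. Theor Comput Sci 651:62–75

Ibarra O, Kim C (1975) Fast approximation algorithms for the knapsack and sum of subset problems. J ACM 22(4):463–468

Jonsson P, Lagerkvist V, de Vlas J, Wahlström M (2025) Going beyond twin-width? CSPs with unbounded domain and few variables. arXiv:2508.16389

Kim EJ, Kratsch S, Pilipczuk M, Wahlström M (2022) Directed flow-augmentation. In: Proceedings of STOC 2022, pp. 938–947. ACM

Knop D, Melissinos N, Vasilakis M (2026) Parameterized critical node cut revisited. In: Proceedings of SWAT 2026, LIPIcs, vol. 370, article 25

Loos R, Weispfenning V (1993) Applying linear quantifier elimination. Comput J 36(5):450–462

Nešetřil J, Poljak S (1985) On the complexity of the subgraph problem. Comment Math Univ Carolin 26(2):415–419

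OpenAI (2026) An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math

Picard JC (1976) Maximal closure of a graph and applications to combinatorial problems. Manag Sci 22(11):1268–1272

Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations (2026). Preprint, arXiv:2612.27091

Williams R (2005) A new algorithm for optimal 2-constraint satisfaction and its implications. Theor Comput Sci 348:357–365
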